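\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}

\title{On the Complexity of Exponential Family PCA and \\ Generalized Low-Rank Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exponential family principal component analysis (PCA) fits a low-rank matrix of natural parameters to a data matrix by maximum likelihood. Logistic PCA and Poisson PCA are its best-known instances. For the Gaussian family it is ordinary PCA, which has no spurious local minima and is solved by the singular value decomposition. Collins, Dasgupta and Schapire, who introduced the problem in 2001, left open whether other families behave as well.
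We prove that, for every non-Gaussian family and every fixed rank $r\ge 2$, the problem is NP-hard and has spurious local minima, even for fully observed matrices with two distinct values. The same holds for $r=1$ when zero is an interior natural parameter, as for the Bernoulli and Poisson families, and this condition cannot be omitted.
The reduction extends the Hadamard blocks of Gillis and Vavasis to general losses and to all fixed ranks. It also gives NP-hardness for the two-parameter logistic model, softmax embeddings, Huber low-rank approximation and quantile factor analysis.
\end{abstract}

\section{Introduction}

Many data matrices consist of bits or counts, for which squared error is a poor measure of fit. A standard remedy is to let each entry follow a distribution from an exponential family, and to require that the matrix of parameters have low rank. Let $\nu$ be a measure on $\R$, not concentrated at one point, whose cumulant function
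\[
G(x)=\log\int e^{ax}\,d\nu(a)
\]
is finite on an interval $\Theta$ with nonempty interior. Given $A\in\R^{m\times n}$ and a rank $r$, \emph{exponential family PCA} (EPCA)~\cite{CDS01} is the problem
\begin{equation}\label{epca}
\inf_{U\in\R^{m\times r},\,V\in\R^{n\times r}}\quad \sum_{i,j}\big(G(X_{ij})-A_{ij}X_{ij}\big),\qquad X=UV^T .
\end{equation}
One often adds to $X$ a free intercept for each row, for each column, or both.

The Gaussian families are those for which $G$ is quadratic. Then~\eqref{epca} is solved by the singular value decomposition (SVD), and all its local minima are global~\cite{BH89}. Two other families are widely used:
\begin{itemize}
\item \emph{Binary data.} The Bernoulli family, $G(x)=\log(1+e^x)$, gives logistic PCA~\cite{SSU03}. With $r=1$ and column intercepts, this is joint maximum likelihood in the two-parameter logistic model of item response theory~\cite{B68}.
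\item \emph{Count data.} The Poisson family, $G(x)=e^x$, is used for single-cell sequencing data~\cite{THAI19}. With intercepts it gives the association models for contingency tables~\cite{G79} and the softmax model for word embeddings~\cite{MSCCD13}.
\end{itemize}
Replacing the summand of~\eqref{epca} by an arbitrary loss gives the \emph{generalized low-rank models} of~\cite{UHZB16}.

Most algorithms for these problems are of two kinds.
\begin{enumerate}
\item \emph{Local methods.} Problem~\eqref{epca} is convex in each factor, so one can minimize over $U$ and $V$ in turn. Collins, Dasgupta and Schapire~\cite{CDS01} proposed such a method and left open under which conditions it reaches a global minimum. They also asked whether, as in the Gaussian case, the Hessian has a negative eigenvalue at every non-optimal stationary point.
\item \emph{Convex relaxations.} The rank can be replaced by the nuclear norm. This has statistical guarantees when the data are drawn from the model~\cite{DPBW14}, but it does not solve~\eqref{epca} for a given matrix.
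\end{enumerate}

Hardness has so far been proved one loss at a time. Rank-one approximation is NP-hard with weights or missing entries~\cite{GG11}, in the $\ell_1$ norm~\cite{GV18}, and in the $\ell_\infty$ norm~\cite{GS19}. For the $\ell_p$ norm with $1<p<2$ and growing rank, hardness follows from the small set expansion hypothesis~\cite{BBB19}. Recent work treats entrywise powers of low-rank matrices~\cite{GSSV26} and rank-two nonnegative factorization in the Frobenius norm~\cite{V26}.

For EPCA, the only argument we know of uses the sign rank. The logistic loss has infimum zero if the sign rank of $2A-1$ is at most $r$, and at least $\log 2$ otherwise. Deciding which is NP-hard for $r=3$~\cite{BFGJK09,BK15}. This argument does not apply to $r\le2$, to bounded parameters, or to the Poisson family.

Our instances are hard for a different reason, which can be seen on a small example. Throughout, $J$ is a matrix of all ones.

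\begin{example}\label{ex1}
Consider rank-one logistic PCA, and allow for a moment the fractional $n\times n$ input $A=\frac12J+\frac{\epsilon}{4}I$. To second order around $X=0$, the objective is $\frac18\|X-\epsilon I\|_F^2$ plus a constant. Least squares therefore has a tie between all the matrices $X=\epsilon xx^T$ with $\|x\|_2=1$. Their logistic loss is
\[
n^2\log 2-\frac{\epsilon^2}{8}-\frac{\epsilon^4}{192}\Big(\sum_i x_i^4\Big)^2+O(\epsilon^6).
\]
The tie is broken by optimizing a polynomial over a sphere.
\end{example}

Such polynomial problems are NP-hard in general. However, logistic PCA does not accept fractional inputs. Gillis and Vavasis~\cite{GV18} met a similar obstacle for robust PCA, where they needed zero entries in a $\{-1,+1\}$ matrix. They replaced each entry by a block, and each zero by a Hadamard matrix, which is almost orthogonal to all rank-one sign matrices. (Related devices appear in~\cite{RV08,F14}.) We show that Hadamard blocks can simulate any mixture of data values, for any unimodal loss, against all real matrices of a fixed rank.

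\subsection{Contribution and outline of the paper}

We prove that every non-Gaussian EPCA problem is NP-hard for each fixed $r\ge2$. It is also NP-hard for $r=1$ if the model has an intercept or if $0$ is interior to $\Theta$ (Corollary~\ref{cor:epca}). This follows from a general result: under mild regularity assumptions, least squares is the only loss for which low-rank fitting is not NP-hard (Theorem~\ref{th:main}). As far as we know, even the rank-one logistic and Poisson cases were open.

Section~\ref{sec2} states the assumptions. Section~\ref{sec3} constructs matrices whose best low-rank approximations are tied along a sphere, on which the tie-breaking polynomial encodes the clique number of a graph (Theorem~\ref{th:tie}). Section~\ref{sec4} makes the expansion of Example~\ref{ex1} rigorous. Section~\ref{sec5} removes the fractional entries and proves Theorem~\ref{th:main}, and Section~\ref{sec6} applies it. In Section~\ref{sec7} we show that every non-Gaussian family has spurious local minima (Theorem~\ref{th:local}), which answers the question of~\cite{CDS01} on the Hessian.

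\section{Low-rank models with two data values}\label{sec2}

A \emph{model} consists of a rank $r\ge1$ and a choice of intercepts: none, rows, columns, or both. A matrix is \emph{feasible} if it is a matrix of rank at most $r$ plus intercepts of the allowed kind. Feasible matrices have rank at most $r+2$, and they remain feasible when rows or columns are deleted or repeated.

We use two data values, labeled $0$ and $1$, with losses $\ell_0,\ell_1:\R\to[0,\infty]$. Losses that are bounded below are brought to this form by adding a constant. Given a binary matrix $A$, the problem is
\begin{equation}\label{glrm}
\inf_{X\text{ feasible}}\ L_A(X),\qquad
L_A(X)=\sum_{i,j}\big((1-A_{ij})\,\ell_0(X_{ij})+A_{ij}\,\ell_1(X_{ij})\big),
\end{equation}
with $0\cdot\infty=0$. The same formula defines $L_P$ for a matrix $P$ with entries in $[0,1]$. We make three assumptions.
\begin{itemize}
\item[(A1)] The losses are quasiconvex, that is, their sublevel sets are intervals.
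\item[(A2)] There are $\theta\in\R$ and $\lambda\in(0,1)$ such that $\ell_0$ and $\ell_1$ are finite and infinitely differentiable near $\theta$, and
\[
f=(1-\lambda)\ell_0+\lambda\ell_1,\qquad g=\ell_1-\ell_0
\]
satisfy $f''(\theta)>0$, $g'(\theta)\ne0$, and $\inf_{|x-\theta|\ge t}f(x)>f(\theta)$ for all $t>0$.
\item[(A3)] Either $\theta=0$, or the model has an intercept, or $r\ge2$.
\end{itemize}
The losses are \emph{least squares at $\theta$} if $\ell_0''(\theta)=\ell_1''(\theta)$ and all their derivatives of order at least three vanish at $\theta$. Until the end of Section~\ref{sec5}, we assume that this is not the case.

The losses and the model are fixed, and all constants may depend on them. In statements of NP-hardness, we take it as understood that $\lambda$ and each number $\ell_a^{(j)}(\theta)$ can be approximated within $\eta$ in time polynomial in $1/\eta$. This holds for all the concrete losses below, whose parameters are taken to be rational.

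Let $T=(f(\theta)+1)/\min(\lambda,1-\lambda)$ and $\bar\ell_a=\min(\ell_a,T)$. Define $\bar f$, $\bar g$ and $\bar L$ from these capped losses. They are quasiconvex, and they agree with the original ones near $\theta$ because $\ell_a(\theta)<T$. Wherever a cap is active, $\bar f\ge f(\theta)+1$. Hence they satisfy (A2) as well. Put
\[
c=f''(\theta),\qquad F(x)=\frac{\bar f(\theta+x)-f(\theta)}{c},\qquad
\Gamma(x)=\frac{\bar g(\theta+x)-g(\theta)}{g'(\theta)} .
\]
By (A2), and since $\bar g$ is bounded, there are constants $c_1,c_2>0$ with
\begin{equation}\label{global}
F(x)\ge c_1\min(x^2,1),\qquad |\Gamma(x)|\le c_2\min(|x|,1)\qquad\text{for all }x\in\R .
\end{equation}
Since the losses are not least squares at $\theta$, there are $k\ge3$ and $(\alpha,\beta)\ne(0,0)$ with
\begin{equation}\label{taylor}
F(x)=\tfrac12x^2+\alpha x^k+O(|x|^{k+1}),\qquad \Gamma(x)=x+\beta x^{k-1}+O(|x|^k)
\end{equation}
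near zero. Finally, set $s=r$ if $\theta=0$ or the model has an intercept, and $s=r-1$ otherwise. By (A3), $s\ge1$. In both cases, $\theta J+Z$ is feasible whenever $\rank Z\le s$.

\section{Ties in the truncated SVD and the clique number}\label{sec3}

Call a square matrix $M$ \emph{tied} if its rows and columns sum to zero, exactly $s-1$ of its singular values equal $2$, at least one equals $1$, and all those different from $1$ and $2$ are at most $1/2$. Let $\Pi_2,\Pi_1,\Pi_0$ be the orthogonal projectors onto the right singular spaces for the value $2$, the value $1$, and the remaining values. Define
\[
\cS=\big\{M(\Pi_2+vv^T)\ :\ \Pi_1v=v,\ \|v\|_2=1\big\},\qquad
\Delta(Y)=\|Y-M\|_F^2-\|M\|_F^2+4s-3 .
\]
The matrices in $\cS$ have rank $s$, zero row and column sums, and $\Delta=0$. We need a stable form of the Eckart--Young theorem. Distances are in the Frobenius norm.

\begin{lemma}\label{lem:ey}
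If $M$ is tied and $\rank Z\le s$, then $\dist(Z,\cS)^2\le12\,\Delta(Z)$.
\end{lemma}
\begin{proof}
Let $\Pi$ be an orthogonal projector of rank $s$ with $Z\Pi=Z$. Then
\[
\Delta(Z)=\|Z-M\Pi\|_F^2+D,\qquad D=4s-3-\tr(M^TM\Pi).
\]
The numbers $t_i=\tr(\Pi_i\Pi)$ are nonnegative, they sum to $s$, and $t_2\le s-1$. From $\tr(M^TM\Pi)\le4t_2+t_1+t_0/4$ we get
\[
D\ge3(s-1-t_2)+\tfrac34t_0 .
\]
By dimension, the range of $\Pi$ contains a unit vector $w$ with $\Pi_2w=0$. Take a unit vector $v$ in the range of $\Pi_1$ with $v^Tw=\|\Pi_1w\|_2$. Then $v^T\Pi v\ge(v^Tw)^2=1-w^T\Pi_0w\ge1-t_0$. Hence $\Pi'=\Pi_2+vv^T$ satisfies
\[
\|\Pi-\Pi'\|_F^2=2s-2\tr(\Pi\Pi')\le2(s-1-t_2)+2t_0\le\tfrac83D .
\]
Since $\|M\|_2\le2$, we obtain $\|Z-M\Pi'\|_F\le\|Z-M\Pi\|_F+\sqrt{32D/3}$. The Cauchy--Schwarz inequality gives the claim, as $1+32/3\le12$.
\end{proof}

The polynomial that will break the tie is
\begin{equation}\label{R}
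R(Y)=\sum_{i,j}\big(\alpha Y_{ij}^k-\beta M_{ij}Y_{ij}^{k-1}\big).
\end{equation}
Let $(\cV,\cE)$ be a graph with at least one edge and with clique number $\omega$. Take one variable for each vertex, one for each edge, and one for each element of an extra set $O$ of size $k-3$. Let $d$ be the total number of variables. For $x\in\R^d$ and $e=\{i,j\}\in\cE$, put
\[
\chi_e(x)=x_ix_j\prod_{o\in O}x_o,\qquad
h_1(x)=\sum_{e\in\cE}\chi_e(x)^2,\qquad h_2(x)=\sum_{e\in\cE}x_e\,\chi_e(x).
\]
For $k=3$, the passage from $h_1$ to $h_2$ is due to Nesterov~\cite{N03}.

\begin{lemma}\label{lem:ms}
On the unit sphere of $\R^d$,
\[
\max h_1=\frac{2(1-1/\omega)}{(k-1)^{k-1}},\qquad
\max h_2=-\min h_2=\Big(\frac{2(1-1/\omega)}{k^k}\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
The Motzkin--Straus theorem~\cite{MS65} states that $\sum_{\{i,j\}\in\cE}y_iy_j$ has maximum $\frac12(1-1/\omega)$ on the unit simplex. So, subject to $\sum_{i\in\cV}x_i^2=2u$, the maximum of $h_1$ over the vertex variables is $2(1-1/\omega)\,u^2\prod_ox_o^2$. The $k-1$ factors $u,u,(x_o^2)_{o\in O}$ have sum at most one, and their product is largest when each equals $1/(k-1)$.

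Subject to $\sum_ex_e^2=u'$, the extreme values of $h_2$ over the edge variables are $\pm\sqrt{u'h_1}$. The same argument now applies with $k$ factors.
\end{proof}

The rows and columns of $M$ will be indexed by a small multiset that imitates a Gaussian vector. Let $\mu_j\ge0$ be the $j$th moment of the standard normal distribution, and write $x^S=\prod_{i\in S}x_i$.

\begin{lemma}\label{lem:design}
One can construct, in time polynomial in $d$, a multiset $\Omega\subset\mathbb{Q}^d$ with coordinates in a fixed finite set, such that the following holds for $y$ uniform in $\Omega$. The monomials $y^S$ with $|S|\le k$ are orthonormal, $\E(y^Tx)^k=\mu_k\|x\|_2^k$ for all $x$, and
\begin{equation}\label{moments}
\E\big[y^S(y^Tx)^j\big]=
\begin{cases}0&\text{if }j<|S|\le k,\\ j!\,x^S&\text{if }j=|S|\le k.\end{cases}
\end{equation}
\end{lemma}
\begin{proof}
The point $(\mu_1,\dots,\mu_k)$ is interior to the convex hull of the curve $(t,t^2,\dots,t^k)$. Otherwise, a separating hyperplane would give a nonzero nonnegative polynomial with nonpositive Gaussian mean. The hull of the rational points of the curve has the same interior. Hence some random variable $\xi$, with finitely many rational values, has first $k$ moments $\mu_1,\dots,\mu_k$. Its probabilities solve a rational linear system and can be taken rational. They depend only on $k$.

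Let the coordinates of $y$ be $2k$-wise independent copies of $\xi$. The standard construction~\cite{J74} has polynomial size. For a prime $\pi$, evaluate a random polynomial of degree less than $2k$ at $d$ points of a field of characteristic $\pi$ and size between $d$ and $\pi d$, and map the values linearly onto $\mathbb{F}_\pi$. Then combine independent copies of this construction, one for each prime factor, counted with multiplicity, of the common denominator of the probabilities.

Every expectation in the statement expands into monomials in at most $2k$ coordinates, so we may treat the coordinates as independent. The first two claims follow from the moments of $\xi$. In~\eqref{moments}, a term of $(y^Tx)^j$ contributes only if it contains every index in $S$. There is no such term for $j<|S|$. For $j=|S|$ there are $j!$ of them, and each contributes $x^S$.
\end{proof}

\begin{theorem}\label{th:tie}
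From the graph, one can construct in polynomial time a rational tied matrix $M$ and an explicit function $\varrho$ such that $\min_{Y\in\cS}R(Y)=\varrho(\omega)$ and
\[
\varrho(w-1)-\varrho(w)\ge|\cV|^{-O(1)}\qquad\text{for }3\le w\le|\cV| .
\]
\end{theorem}
\begin{proof}
Assume first that $s=1$.

\paragraph{Case 1: $\beta\ne0$.} Let $n=|\Omega|$, and for $y,z\in\Omega$ let
\[
M_{yz}=\frac1n\Big(y^Tz+\frac{\sign\beta}{2}\sum_{e\in\cE}\chi_e(y)\chi_e(z)\Big).
\]
The functions $1$, $y_i$ and $\chi_e(y)$ are orthonormal. Hence $M$ is tied, and $\cS$ consists of the matrices
\begin{equation}\label{Yx}
Y(x)_{yz}=\tfrac1n(y^Tx)(z^Tx),\qquad\|x\|_2=1 .
\end{equation}
Differentiating $\E(y^Tx)^k=\mu_k\|x\|_2^k$ gives $\E[(y^Tx)^{k-1}y]=\mu_kx$ on the sphere. With~\eqref{moments}, this yields
\[
R(Y(x))=n^{2-k}\Big((\alpha-\beta)\mu_k^2-\frac{|\beta|}{2}\big((k-1)!\big)^2h_1(x)\Big).
\]
Its minimum is given by Lemma~\ref{lem:ms}.

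\paragraph{Case 2: $\beta=0$.} Let $\sigma=-\sign\alpha$. Choose a constant positive integer $K_0$ such that $K_0h_2$ is integral on $\Omega$, and an integer $K=O(|\cE|)$ with $|h_2|<K$ on $\Omega$. Use each $y\in\Omega$ as a row index $K_0(K+h_2(y))$ times, and each $z\in\Omega$ as a column index $K_0(K+\sigma h_2(z))$ times. Since $\E\,h_2(y)=0$, there are $n=K_0K|\Omega|$ rows and as many columns. Let $M_{yz}=y^Tz/n$.

The form $h_2$ is multilinear of degree $k\ge3$. By~\eqref{moments}, a uniform row index still has mean zero and identity covariance, and so does a uniform column index. Hence $M$ is tied, and $\cS$ is again given by~\eqref{Yx}. Using~\eqref{moments} with $j=k$,
\begin{equation}\label{case2}
R(Y(x))=n^{2-k}\alpha\,(\mu_k+t)(\mu_k+\sigma t),\qquad t=\frac{k!}{K}\,h_2(x).
\end{equation}
Here $t$ ranges over $[-t_*,t_*]$ with $t_*=\frac{k!}{K}\max h_2$. For either sign of $\alpha$, the minimum is
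\[
n^{2-k}\Big(\alpha\mu_k^2-|\alpha|\big(t_*^2+(1+\sigma)\mu_kt_*\big)\Big).
\]

In both cases the minimum is an explicit decreasing function of $\omega$. The gap follows from Lemma~\ref{lem:ms}, since $\frac1{w-1}-\frac1w\ge|\cV|^{-2}$ and $n$ and $K$ are polynomially bounded.

\paragraph{Higher ranks.} For $s>1$, replace $M$ by $\diag(M,W,\dots,W)$, with $s-1$ copies of
$W=\big(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\big)$.
The singular values of $W$ are $2$ and $0$, so the new matrix is tied. The set $\cS$ consists of the matrices $\diag(Y(x),W,\dots,W)$, and $R$ changes by an explicit additive constant.
\end{proof}

\section{Fractional data}\label{sec4}

Let $M$ be a tied $n\times n$ matrix. Then $n\ge2$, $|M_{ij}|\le2$ and $\|M\|_F\le2\sqrt n$. In this section $0<\epsilon\le n^{-\kappa}$, where $\kappa$ is a sufficiently large constant. The matrix
\begin{equation}\label{P}
P=\lambda J-\frac{c\,\epsilon}{g'(\theta)}\,M
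\end{equation}
then has entries in $(0,1)$. Since the entries of $M$ sum to zero,
\[
\bar L_P(\theta J+\epsilon Y)=n^2f(\theta)+c\,\Psi(Y),\qquad
\Psi(Y)=\sum_{i,j}\big(F(\epsilon Y_{ij})-\epsilon M_{ij}\Gamma(\epsilon Y_{ij})\big).
\]
We show that the optimal value reveals $\min_\cS R$. Perturbation arguments have also been combined with cliques, for other problems, in~\cite{CW15,V26}. Let $\mathcal B$ be the ball $\|Y\|_F\le\max(3,2c_2/c_1)\sqrt n$, which contains $\cS$.

\begin{lemma}\label{lem:feas}
If $Y\in\mathcal B$ and $X=\theta J+\epsilon Y$ is feasible, then $\dist(Y,\cS)^2\le20\,\Delta(Y)$.
\end{lemma}
\begin{proof}
Let $u=(1,\dots,1)^T/\sqrt n$, $C=I-uu^T$ and $t=\|Y-CYC\|_F$. Since $M=CMC$, we have $\Delta(Y)=t^2+\Delta(CYC)$.

Suppose $s=r$. Centering removes the intercepts, so $\epsilon CYC=CXC$ has rank at most $s$. Lemma~\ref{lem:ey} gives $\dist(Y,\cS)^2=t^2+\dist(CYC,\cS)^2\le12\Delta(Y)$.

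Suppose $s=r-1$, so that $\theta\ne0$ and $\rank X\le s+1$. The pivot $u^TXu=n\theta+\epsilon u^TYu$ has absolute value at least $|\theta|/2$. The Schur complement $X-Xuu^TX/(u^TXu)$ has rank at most $s$. Multiplying it by $C$ on both sides, we find that
\[
Z=CYC-\epsilon\,\frac{(CYu)(u^TYC)}{u^TXu}
\]
has rank at most $s$. As $\|CYu\|_2^2+\|u^TYC\|_2^2\le t^2$, we have $\|Z-CYC\|_F\le\epsilon t^2/|\theta|$. Both $t$ and $\|CYC-M\|_F$ are $O(\sqrt n)$. For large $\kappa$, it follows that $\|Z-CYC\|_F\le t$ and $\Delta(Z)\le\Delta(CYC)+t^2/2$. By Lemma~\ref{lem:ey},
\[
\Delta(Y)\ge\tfrac12t^2+\tfrac1{12}\dist(Z,\cS)^2,\qquad\dist(Y,\cS)\le2t+\dist(Z,\cS).
\]
The Cauchy--Schwarz inequality gives the constant $8+12=20$.
\end{proof}

\begin{lemma}\label{lem:frac}
Let $\Psi_*=-\frac12(4s-3)\epsilon^2+\epsilon^k\min_\cS R$. Some $Y\in\cS$ has $\Psi(Y)\le\Psi_*+n^\kappa\epsilon^{k+1}$. Every $Y$ such that $\theta J+\epsilon Y$ is feasible has $\Psi(Y)\ge\Psi_*-n^\kappa\epsilon^{k+1}$.
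\end{lemma}
\begin{proof}
The exponents $O(1)$ below do not depend on $\kappa$. By~\eqref{taylor}, for $Y\in\mathcal B$,
\begin{equation}\label{expand}
\Big|\Psi(Y)-\tfrac12\epsilon^2\big(\Delta(Y)-4s+3\big)-\epsilon^kR(Y)\Big|\le n^{O(1)}\epsilon^{k+1}.
\end{equation}
A minimizer of $R$ on $\cS$ proves the first claim.

For the second claim, we have $\Psi_*<0$, so we may assume $\Psi(Y)\le0$. Put $Z_{ij}=\min(\epsilon|Y_{ij}|,1)$. By~\eqref{global}, $c_1\|Z\|_F^2\le c_2\epsilon\|M\|_F\|Z\|_F$. Therefore $\|Z\|_F\le2(c_2/c_1)\epsilon\sqrt n<1$. This forces $Z_{ij}=\epsilon|Y_{ij}|$ for all $i,j$, and hence $Y\in\mathcal B$.

The polynomial $R$ is $n^{O(1)}$-Lipschitz on $\mathcal B$. With $D=\dist(Y,\cS)$, Lemma~\ref{lem:feas} and~\eqref{expand} give
\[
\Psi(Y)\ge\Psi_*+\tfrac1{40}\epsilon^2D^2-n^{O(1)}\epsilon^kD-n^{O(1)}\epsilon^{k+1}
\ge\Psi_*-n^{O(1)}\big(\epsilon^{2k-2}+\epsilon^{k+1}\big).
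\]
Since $k\ge3$, we have $2k-2\ge k+1$.
\end{proof}

\section{Hadamard blocks and binary data}\label{sec5}

Let $q$ be a prime and $b=q^{h+1}$. Define a $b\times b$ matrix $H$ with symbols in $\{0,\dots,q-1\}$ by
\[
H_{ij}=i_0+j_0+i_1j_1+\dots+i_hj_h \bmod q,\qquad i,j\in\{0,\dots,q-1\}^{h+1}.
\]
Each symbol occurs $b/q$ times in every row and column. For a symbol $l$, let $E_l$ be the matrix with entries $\mathbf 1[H_{ij}=l]-1/q$. If $\zeta$ is a primitive $q$th root of unity, then
\[
(E_l)_{ij}=\frac1q\sum_{t=1}^{q-1}\zeta^{-tl}\zeta^{tH_{ij}}.
\]
Each matrix $(\zeta^{tH_{ij}})$ is the Kronecker product of a rank-one matrix of norm $q$ and a complex Hadamard matrix of order $q^h$. Therefore
\begin{equation}\label{had}
\|E_l\|_2\le q\cdot q^{h/2}=\sqrt{qb}.
\end{equation}

In~\cite{GV18}, a bound of this kind is applied to rank-one sign matrices. We have to apply it to the matrix of losses $\bar\ell_a(X_{ij})$, which can have full rank even when $X$ has rank one. We use Haussler's packing theorem~\cite{H95}:
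\begin{quote}
For each $D$ there is a constant $C_D$ with the following property. In a family of subsets of a $b$-element set with VC dimension at most $D$, and for $0<\eta\le1$, one can select at most $C_D\eta^{-D}$ members such that every member differs from a selected one in at most $\eta b$ elements.
\end{quote}
Packing bounds are used in a similar way in regularity lemmas~\cite{LS10}. The next lemma can be seen as a deterministic counterpart of the generalization bounds of~\cite{SAJ04}.

\begin{lemma}\label{lem:fill}
For each $\rho$ there is a constant $\kappa_\rho$ such that the following holds when $b\ge q^{\kappa_\rho}$. Let $\phi_0,\dots,\phi_{q-1}:\R\to[0,T]$ be quasiconvex, for any $T>0$, and let $\phi$ be their average. Then every $X\in\R^{b\times b}$ of rank at most $\rho$ satisfies
\[
\Big|\sum_{i,j}\phi_{H_{ij}}(X_{ij})-\sum_{i,j}\phi(X_{ij})\Big|\le\frac{Tb^2}{q}.
\]
\end{lemma}
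\begin{proof}
Let $\eta=1/(4q^2)$. Let $I$ be a half-line or $\R$, and put $B_{ij}=\mathbf 1[X_{ij}\in I]$. Write $X_{ij}=u_i^Tv_j$ with $u_i,v_j\in\R^\rho$. Each row of $B$ records which of the $v_j$ lie in a half-space, possibly empty or all of $\R^\rho$. So the rows have VC dimension at most $\rho+1$.

By Haussler's theorem, $B$ differs in at most $\eta b^2$ entries from a binary matrix $B'$ with at most $K=C_{\rho+1}\eta^{-\rho-1}$ distinct rows. The nuclear norm of $B'$ is at most $\sqrt K\|B'\|_F\le\sqrt K\,b$. By~\eqref{had},
\[
|\langle E_l,B\rangle|\le\eta b^2+\sqrt{qb}\,\sqrt K\,b\le2\eta b^2,
\]
provided that $b\ge qK/\eta^2$. This determines $\kappa_\rho$.

Now $\phi_l(x)=\int_0^T\mathbf 1[\phi_l(x)>t]\,dt$. Each set $\{\phi_l>t\}$ is the complement of an interval, hence a disjoint union of at most two sets $I$ as above. So $|\sum_{i,j}(E_l)_{ij}\phi_l(X_{ij})|\le4\eta Tb^2$. Summing over the $q$ symbols proves the lemma.
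\end{proof}

\begin{theorem}\label{th:main}
Assume (A1)--(A3) and that the losses are not least squares at $\theta$. Then problem~\eqref{glrm} is NP-hard. More precisely, fix $\delta\in(0,1)$. Given $A\in\{0,1\}^{N\times N}$ and a rational number $L^*$, it is NP-hard to distinguish between the following cases.
\begin{itemize}
\item[(i)] Some feasible $X$, with all entries within $\delta$ of $\theta$, has $L_A(X)\le L^*$.
\item[(ii)] Every feasible $X$ has $L_A(X)\ge\bar L_A(X)\ge L^*+N^{2-\delta}$.
\end{itemize}
\end{theorem}
\begin{proof}
We reduce from the following NP-complete problem.
\begin{quote}
(CLIQUE) Given a graph with at least one edge and an integer $w$ with $3\le w\le|\cV|$, is $\omega\ge w$?
\end{quote}
Take $M$ and $\varrho$ from Theorem~\ref{th:tie}, and let $n$ be the order of $M$. Let $\eta\le1$ be an inverse polynomial lower bound on $\varrho(w-1)-\varrho(w)$. Choose a rational, inverse polynomial $\epsilon\le\delta\eta n^{-\kappa}/8$, small enough that the caps are inactive within $2\epsilon$ of $\theta$. Define $P$ by~\eqref{P}, and put
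\[
\gamma=c\,\epsilon^k\eta/8,\qquad L_0=n^2f(\theta)+c\Big(-\tfrac12(4s-3)\epsilon^2+\epsilon^k\varrho(w)\Big).
\]
Then $cn^\kappa\epsilon^{k+1}\le\gamma$, so Lemma~\ref{lem:frac} gives the following.
\begin{itemize}
\item If $\omega\ge w$, some $X_0=\theta J+\epsilon Y$ with $Y\in\cS$ has $\bar L_P(X_0)\le L_0+\gamma$.
\item If $\omega<w$, every feasible $X_0$ has $\bar L_P(X_0)\ge L_0+7\gamma$.
\end{itemize}

Choose a prime $q\ge2Tn^2/\gamma$ and a power $b$ of $q$ with $b\ge q^{\kappa_{r+2}}$ and $b^\delta\ge n^2/\gamma$. Both can be taken of polynomial size. Compute integers $q_{ij}\in\{0,\dots,q\}$ with $|q_{ij}/q-P_{ij}|\le1/q$. The matrix $A$ has order $N=nb$. Its block $(i,j)$ is a copy of $H$ in which the symbols smaller than $q_{ij}$ become $1$ and the others become $0$.

Every block of a feasible $X$ has rank at most $r+2$. In each block, Lemma~\ref{lem:fill} and the rounding of $P_{ij}$ each contribute an error of at most $Tb^2/q$. With $J_b$ the $b\times b$ matrix of ones,
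\begin{equation}\label{sim}
\big|\bar L_A(X)-\bar L_{P\otimes J_b}(X)\big|\le2Tn^2b^2/q\le\gamma b^2 .
\end{equation}

If $\omega\ge w$, take $X=X_0\otimes J_b$. It is feasible, and its entries are within $2\epsilon$ of $\theta$. Hence $L_A(X)=\bar L_A(X)\le b^2(L_0+2\gamma)$.

If $\omega<w$, let $X$ be any feasible matrix. Select one row in each block row and one column in each block column, uniformly and independently. The resulting $n\times n$ submatrix $X_0$ is feasible, and $\bar L_{P\otimes J_b}(X)=b^2\,\E\,\bar L_P(X_0)$. By~\eqref{sim}, $\bar L_A(X)\ge b^2(L_0+6\gamma)$.

It remains to compute a rational $L^*$ between $b^2(L_0+2\gamma)$ and $b^2(L_0+3\gamma)$. The gap is then at least $\gamma b^2\ge N^{2-\delta}$.
\end{proof}

\begin{corollary}
Assume (A1)--(A3), and let $\ell_0,\ell_1$ be real analytic on $\R$. If they are quadratic polynomials with the same leading coefficient, then~\eqref{glrm} is solved by centering and an SVD. Otherwise, it is NP-hard.
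\end{corollary}

\begin{remark}[Approximation and regularization]\label{rem:reg}
Since $L^*=O(N^2)$, there is no fully polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$. In case (i), the solution has the form $X_{ij}=\theta+u_i^Tv_j$ with $u_i,v_j\in\R^s$ of norm $O(\sqrt\epsilon)$. The problem therefore remains NP-hard if the entries of $X$ are confined to a fixed neighborhood of $\theta$. It also remains NP-hard if a fixed positive multiple of $\|U\|_F^2+\|V\|_F^2$ is added, because this costs $O(N)$ in case (i).
\end{remark}

\section{Exponential family PCA and other losses}\label{sec6}

\begin{corollary}\label{cor:epca}
Fix a non-Gaussian exponential family and a rank $r\ge1$. Assume that $r\ge2$, or that the model has an intercept, or that $0$ is interior to $\Theta$. Then EPCA is NP-hard, even for matrices whose entries take two fixed values in the support of $\nu$.
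\end{corollary}
\begin{proof}
Take $\theta$ interior to $\Theta$, with $\theta=0$ if possible. The mean $G'(\theta)$ has positive $\nu$-mass strictly on each side. So there are support points $a_0<G'(\theta)<a_1$ with $\nu((-\infty,a_0])>0$ and $\nu([a_1,\infty))>0$. Let
\[
\ell_i(x)=G(x)-a_ix=\log\int e^{(a-a_i)x}\,d\nu(a),\qquad i=0,1 .
\]
These functions are convex. They are bounded below, as one sees by restricting the integral to $a\ge a_i$ when $x\ge0$ and to $a\le a_i$ when $x\le0$.

Choose $\lambda$ with $(1-\lambda)a_0+\lambda a_1=G'(\theta)$. Then $f'(\theta)=0$, $f''(\theta)=G''(\theta)>0$ and $g'(\theta)=a_0-a_1\ne0$, so (A2) holds. The function $G$ is analytic in the interior of $\Theta$ and is not quadratic. Hence one of its derivatives of order at least three is nonzero at $\theta$, and Theorem~\ref{th:main} applies.
\end{proof}

\begin{remark}[The rank-one condition]\label{rem:gamma}
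For exponential distributions, $\Theta=(-\infty,0)$ and $G(x)=-\log(-x)$. With $r=1$ and no intercept, we can write $X_{ij}=-e^{u_i+v_j}$. For positive data, the objective $\sum_{i,j}(A_{ij}e^{u_i+v_j}-u_i-v_j)$ is convex, and minimizing it is the matrix scaling problem. So the condition in Corollary~\ref{cor:epca} cannot be omitted.
\end{remark}

\begin{corollary}\label{cor:list}
The following problems are NP-hard for every fixed $r\ge1$.
\begin{enumerate}
\item Logistic and probit PCA of $\{0,1\}$ matrices, and Poisson PCA of $\{0,2\}$ matrices, with any choice of intercepts. This includes the two-parameter logistic model with unrestricted slopes.
\item Minimizing the softmax loss $-\sum_{i,j}A_{ij}\log\big(e^{X_{ij}}/\sum_le^{X_{il}}\big)$ subject to $\rank X\le r$.
\item Rank-$r$ approximation in the Huber loss, and in the entrywise $\ell_p$ norm for $1<p<\infty$, $p\ne2$.
\item Nonnegative matrix factorization of rank $r+1$ in the Kullback--Leibler divergence.
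\end{enumerate}
\end{corollary}
\begin{proof}
1. The losses are convex, analytic and not quadratic. Take $\theta=0$ and $\lambda=1/2$.

2. Minimizing the Poisson loss over the row intercepts gives the softmax loss plus $\sum_i(n_i-n_i\log n_i)$, where the $n_i$ are the row sums of $A$.

3. Take $\theta=0$. For the Huber loss with threshold one, use the data values $-1/2$ and $2$ with $\lambda=1/3$. Then $\ell_0''(0)=1$ and $\ell_1''(0)=0$. For $\ell_p$, use $-1$ and $1$ with $\lambda=1/2$. Then $\ell_0'''(0)=p(p-1)(p-2)\ne0$.

4. Use $\ell_0(x)=x$ and $\ell_1(x)=x-2\log x$, both infinite for $x<0$, with $\theta=1$ and $\lambda=1/2$. Case (ii) applies to all matrices of rank at most $r+1$. In case (i), $X_{ij}$ is the inner product of $(1,u_i)$ and $(1,v_j)$, by Remark~\ref{rem:reg}. Apply an orthogonal map of $\R^{r+1}$ that sends the first basis vector to a positive vector. For small $\epsilon$, both factors become positive.
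\end{proof}

Lemma~\ref{lem:fill} allows many data values. We can therefore smooth a loss by averaging before we apply Theorem~\ref{th:main}. This covers quantile factor analysis~\cite{CDG21}.

\begin{corollary}\label{cor:quant}
Let $\varphi(t)=\max(\tau t,(\tau-1)t)$ with $0<\tau<1$, or $\varphi(t)=|t|^p$ with $0<p<1$. For every fixed $r\ge1$, minimizing $\sum_{i,j}\varphi(A_{ij}-X_{ij})$ subject to $\rank X\le r$ is NP-hard.
\end{corollary}
\begin{proof}
Let $\ell_a(x)$ be the mean of $\varphi(y-x)$ over $y$ in an interval $I_a$, and take $\theta=0$, $\lambda=1/2$.

For the quantile loss, let $\tau'=\min(\tau,1-\tau)/2$. Take $I_0$ of length $1$ and $I_1$ of length $2$, with fractions $\tau+\tau'$ and $\tau-\tau'$ of their lengths below zero. The losses are convex. At zero their first derivatives are $\pm\tau'$, and their second derivatives are $1$ and $1/2$.

For $|t|^p$, take $I_0=[-2,1]$ and $I_1=[-1,2]$. Then $3\ell_0'(x)=|x+2|^p-|x-1|^p$ and $\ell_1(x)=\ell_0(-x)$. So both losses are quasiconvex, $f'(x)$ has the sign of $x$, $f''(0)>0$, $g'(0)\ne0$ and $\ell_0'''(0)\ne0$.

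In both cases Theorem~\ref{th:main} applies. Take one of its instances, of order $N$. Since $\varphi$ tends to infinity in both directions, there is a constant $T'$ such that the mean of $\min(\varphi(y-x),T')$ over $I_a$ is at least $\bar\ell_a(x)$ for all $x$, and the cap $T'$ is inactive for $|x|\le1$. Replace each entry $a$ by a copy of $H$ whose symbols stand for $q$ equally spaced points of $I_a$.

The function $\varphi$ is H\"older continuous on $\R$. So the discretization and Lemma~\ref{lem:fill} change the capped loss by at most $q^{-\Omega(1)}N^2b^2$. The block-constant solution and the random submatrix from the proof of Theorem~\ref{th:main} carry (i) and (ii) over to the new matrix, with values multiplied by $b^2$. A polynomially large $q$ preserves the gap.
\end{proof}

As a by-product, Corollaries~\ref{cor:list} and~\ref{cor:quant} show that rank-$r$ approximation in $\ell_p$ is NP-hard for all rational $p>0$ other than $2$, a question raised in~\cite{GV18}.

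\section{Local minima}\label{sec7}

We return to the question of~\cite{CDS01} on the Hessian. The Hadamard blocks preserve local minima exactly, and no complexity assumption is needed.

\begin{theorem}\label{th:local}
Fix a non-Gaussian exponential family. Let $r\ge2$, or let $r=1$ and $0$ be interior to $\Theta$. There is a matrix $A$, with two distinct values in the support of $\nu$, for which~\eqref{epca} has a local minimizer $(U,V)$ that is not global. The entries of $UV^T$ are interior to $\Theta$, so $(U,V)$ is a non-optimal stationary point with a positive semidefinite Hessian.
\end{theorem}
\begin{proof}
Use $\theta$, $a_0$ and $a_1$ from the proof of Corollary~\ref{cor:epca}. The function $g$ is affine near $\theta$, so $\beta=0$. Apply Case 2 of Theorem~\ref{th:tie} to the disjoint union of an edge $e$ and a triangle.

\paragraph{Step 1: a local minimum on $\cS$.} Let $x^\circ$ have the value $1/\sqrt k$ on the $k$ variables of $x_e\chi_e(x)$, and zero elsewhere. On the sphere, this monomial has a nondegenerate maximum at $x^\circ$. The other three terms of $h_2$ are $O(\|x-x^\circ\|_2^3)$. So $x^\circ$ is a strict local maximizer of $h_2$. It is not global, because $h_2(x^\circ)^2=k^{-k}$ while $\max h_2^2=\frac43k^{-k}$. The expression~\eqref{case2} is strictly decreasing in $t>0$. Hence the corresponding $Y^\circ\in\cS$ is a strict local minimizer of $R$ on $\cS$ that is not global.

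\paragraph{Step 2: fractional data.} Take $\delta\in(0,1)$ such that $Y^\circ$ is the only minimizer of $R$ among the points of $\cS$ within distance $\delta$ of it. Let $Y_\epsilon$ be any minimizer of $\Psi$ on the compact set
\[
\{Y:\ \|Y-Y^\circ\|_F\le\delta,\ \rank(\theta J+\epsilon Y)\le r\}.
\]
Comparing it with $Y^\circ$, by~\eqref{expand} and Lemma~\ref{lem:feas}, gives
\[
\tfrac1{40}\epsilon^{2-k}\dist(Y_\epsilon,\cS)^2+R(Y_\epsilon)\le R(Y^\circ)+O(\epsilon).
\]
Therefore $Y_\epsilon\to Y^\circ$ as $\epsilon\to0$.

Fix a small $\epsilon$, so that the caps are inactive on this set and on $\cS$. No minimizer lies at distance $\delta$ from $Y^\circ$. By~\eqref{expand}, the minimum is also strictly larger than the value of $\Psi$ at a global minimizer of $R$ on $\cS$. By compactness, both facts survive a small change of $P$. We may thus assume that the entries of $P$ are multiples of $1/q$ for a prime $q$.

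We obtain a local minimizer $U_*V_*^T$ of $L_P$ among matrices of rank at most $r$ that is not global. The $r$th singular value of $\theta J+\epsilon Y^\circ$ is $\epsilon$, and $\delta<1$. Hence $U_*$ and $V_*$ have full column rank.

\paragraph{Step 3: two data values.} Build $A$ from $P$ as in the proof of Theorem~\ref{th:main}, with $q_{ij}=qP_{ij}$ and with the values $a_0,a_1$ in place of $0,1$. Then
\[
A=\big(a_0J+(a_1-a_0)P\big)\otimes J_b+E,
\]
where every block of $E$ has zero row and column sums. By~\eqref{had}, $\|E\|_2=O(\sqrt b)$ as $b$ grows with $n$ and $q$ fixed.

Let $\mathbf 1\in\R^b$ be the vector of ones. For $(U,V)$ near $(U_*\otimes\mathbf 1,V_*\otimes\mathbf 1)$, write $U=U_0\otimes\mathbf 1+U_1$ and $V=V_0\otimes\mathbf 1+V_1$, where $U_0$ and $V_0$ hold the block averages. Then
\[
UV^T=(U_0V_0^T)\otimes J_b+U_1(V_0\otimes\mathbf 1)^T+(U_0\otimes\mathbf 1)V_1^T+U_1V_1^T .
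\]
The four terms are mutually orthogonal. The last three have zero block averages, and the first three are orthogonal to $E$.

In a small neighborhood, $G''\ge2c_3$ on an interval containing all the entries, and the squared singular values of $U_0$ and $V_0$ are at least $c_4$. The constants $c_3,c_4>0$ do not depend on $b$. Applying strong convexity in each block, the objective of~\eqref{epca} is at least
\[
b^2L_P(U_0V_0^T)+c_3c_4\,b\,\big(\|U_1\|_F^2+\|V_1\|_F^2\big)-\|E\|_2\|U_1\|_F\|V_1\|_F .
\]
For large $b$, this is at least $b^2L_P(U_0V_0^T)\ge b^2L_P(U_*V_*^T)$. At any block-constant matrix $X_0\otimes J_b$, the objective equals $b^2L_P(X_0)$. Hence $(U_*\otimes\mathbf 1,V_*\otimes\mathbf 1)$ is a local minimizer that is not global.
\end{proof}

\section{Conclusion and Future Work}

We have established three results.
\begin{itemize}
\item Under (A1)--(A3), every loss that is not least squares at $\theta$ makes low-rank fitting NP-hard, on fully observed two-valued $N\times N$ data and up to an additive error $N^{2-\delta}$ (Theorem~\ref{th:main}).
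\item For $r\ge2$, or with an intercept, EPCA is solved by the SVD for Gaussian families and is NP-hard for all others. The same holds for $r=1$ if $0$ is interior to $\Theta$ (Corollary~\ref{cor:epca}).
\item In the model~\eqref{epca}, under the same condition for $r=1$, only the Gaussian families are free of spurious local minima (Theorem~\ref{th:local}).
\end{itemize}

One case of EPCA remains unclassified: rank one, no intercept, and $0$ not interior to $\Theta$. Remark~\ref{rem:gamma} shows that it contains tractable families, and it would be interesting to determine all of them. Our results also leave room for a $(1+\epsilon)$-approximation of the deviance in polynomial time for fixed $r$ and $\epsilon$, as is known for the $\ell_p$ norms with $0<p<2$~\cite{BBB19}. Is there such a scheme for logistic or Poisson PCA?

\end{document}
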